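# A Short Convergence Proof for Hyper-Sphere Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyper-sphere quantization (HSQ), due to Dai et al. (2019), compresses a stochastic gradient to as few as $O(\log d)$ bits, where $d$ is the number of model parameters. Its main convergence theorem concerns the greedy version, whose output is biased. The standard treatment of such methods estimates the bias and the second moment separately and then combines the two estimates. We prove the theorem with neither estimate, by expanding one square and comparing every term with the length of the selected vector. The proof recovers the stated bound with its exact constants and covers a wider range of step sizes. We also give direct proofs of the two theorems on the unbiased version.

## 1 Introduction

Training a model amounts to finding a minimizer $x^\star$ of a loss $f:\mathbb R^d\to\mathbb R$. Stochastic gradient descent (SGD) (Robbins & Monro, 1951) approaches this task with the iteration

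$$x_{t+1}=x_t-\eta\, w_t, \tag{1}$$

where $\eta$ is a step size and $w_t$ is a random estimate of $\nabla f(x_t)$.

In *federated learning*, the estimates come from user devices over slow links and must be compressed. HSQ (Dai et al., 2019) cuts a gradient into segments and describes each one by a codeword index and a rounded scalar. *Unbiased-HSQ* draws the codeword at random, so the classical theory of SGD applies. *Greedy-HSQ* takes the best-aligned codeword and is the version used in their experiments. Its convergence is their Theorem 3, and they identify its bias as the main obstacle in the proof.

Table 1 lists the steps of the standard argument for this theorem. *Is it necessary to estimate the bias and the second moment at all?*

**Table 1.** What each argument establishes before applying smoothness. Here $g$ is the gradient, $h$ its mini-batch estimate, $v$ the greedy approximation of $h$, $w$ the rounded version of $v$, and $k$ the number of segments.

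| | Two-moment argument | This paper |
|---|---|---|
| Selection | residual bound, then bias bound, then inner-product bound | $\Vert v-(h-g)\Vert^2\ge0$ |
| Rounding | variance bound, then range bound, then second-moment bound | $\Vert w\Vert^2\le k\Vert v\Vert^2$ |

It is not. The vector $v$ is an orthogonal projection of $h$, so the square in Table 1 expands to

$$2\langle g,v\rangle\ \ge\ \|v\|^2-\|h-g\|^2 .$$

This holds for every outcome, so it does not matter that the codewords depend on the noise. The gain $\|v\|^2$ then pays directly for the quadratic term in the smoothness inequality.

**Contributions** First, we prove the Greedy-HSQ theorem by one four-line chain of inequalities. The standard argument is not long either, and the simplification consists in removing its intermediate estimates. Second, the same chain gives a stronger result: the number of rounding levels drops out, and the admissible step size no longer depends on the quality of the codebook. Third, we prove the guarantees for Unbiased-HSQ, so that all three theorems of Dai et al. are covered without relying on any external result.

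**Notations** We write $\|\cdot\|$ and $\|\cdot\|_1$ for the Euclidean and $\ell_1$ norms, and $\sigma_1$ and $\sigma_{\min}$ for the largest and smallest singular values. The $j$-th segment of a vector $h$ is $h^{(j)}$. Throughout, $g_t=\nabla f(x_t)$ and $\Delta=f(x_0)-f(x^\star)$.

## 2 Related Work

**SGD with Biased Gradients** Ajalloeian & Stich (2020) assume one bound on the bias of the update and another on its noise. Demidovich et al. (2023) assume one on its inner product with the gradient and another on its second moment. Either framework leaves two estimates to be verified for the compressor at hand.

In the notation of Sections 3 and 4, the two-moment argument for HSQ runs as follows. Pythagoras' theorem gives $\|h-v\|^2\le\alpha\|h\|^2$. Jensen's inequality turns this into a bias bound, and Young's inequality turns that into $2\langle g,\mathbb Ew\rangle\ge(1-\alpha)\|g\|^2-\alpha\sigma^2/n$. Separately, bounds on the rounding variance and on the range of the rounded scalars give $\mathbb E\|w\|^2\le(1+4/s)k(\|g\|^2+\sigma^2/n)$. Smoothness and summation then produce exactly the constants of Dai et al. Their own proof is deferred to supplementary material that we have not seen, so our comparison is with this reconstruction.

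**Greedy Projections** The closest argument to ours is Lemma 1 of Khirirat et al. (2020). It uses the identity $\langle h,v\rangle=\|v\|^2$ to prove descent for top-$k$ sparsification of *exact* gradients, in the tradition of greedy coordinate descent (Nutini et al., 2015; see also Beznosikov et al., 2023). Charging gradient noise against the squared length of the step is familiar from mini-batch proximal methods (Ghadimi et al., 2016; Xu et al., 2019). We borrow both ideas, and add the observation that the rounding in HSQ can be charged to the same squared length.

For noisy top-$k$ updates, Candela et al. (2019) assume a lower bound on the alignment with the true gradient. We need no such assumption. It is known that noise can defeat greedy compression (Karimireddy et al., 2019; He et al., 2024), and our example in Section 4.2 is of that kind.

## 3 Hyper-Sphere Quantization

We recall the algorithm of Dai et al. (2019). A vector $h\in\mathbb R^d$ is cut into $k=d/d'$ segments of length $d'$. All parties know a codebook $\boldsymbol C=[c_1\ \cdots\ c_m]\in\mathbb R^{d'\times m}$ with unit columns and rank $d'$. Each segment is assigned a codeword $c^{(j)}$ and a scalar $u_j$, called its *pseudo-norm*. A zero segment receives $c_1$ and $0$.

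**Unbiased Version** Compute $p=\boldsymbol C^\dagger h^{(j)}$, where $\boldsymbol C^\dagger=\boldsymbol C^T(\boldsymbol C\boldsymbol C^T)^{-1}$. Draw an index $i$ with probability $|p_i|/\|p\|_1$. Set $c^{(j)}=c_i$ and $u_j=\operatorname{sign}(p_i)\|p\|_1$.

**Greedy Version** Let $c^{(j)}$ be a codeword maximizing $|\langle c_i,h^{(j)}\rangle|$. Set $u_j=\langle c^{(j)},h^{(j)}\rangle$.

**Rounding** Let $u_{\min}$ and $u_{\max}$ be the smallest and largest pseudo-norms, and divide $[u_{\min},u_{\max}]$ into $s\ge1$ equal cells. Replace each $u_j$ by a random endpoint $\tilde u_j$ of its cell, chosen to have mean $u_j$. If $u_{\min}=u_{\max}$, nothing changes.

Let $v$ be the vector with segments $u_jc^{(j)}$, and let $w$ be the reported vector, with segments $\tilde u_jc^{(j)}$. Rounding preserves the mean and stays inside $[u_{\min},u_{\max}]$, so

$$\mathbb E[w\mid h,v]=v,\qquad \|w\|^2=\sum_j\tilde u_j^2\le k\max_j u_j^2\le k\|v\|^2. \tag{2}$$

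At iteration $t$, a device averages $n$ fresh independent stochastic gradients at $x_t$ to form $h$, and reports $w$. The coordinator performs (1), with $w_t$ the average of the reports. When $d'=m=d$, a report is one index and one floating-point number, which takes $O(\log d)$ bits.

## 4 Convergence Analysis

We use the hypotheses of Dai et al. and keep their numbering of the theorems.

**Definition 1** ($L$-smooth). A differentiable function $f$ is $L$-smooth if $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2$ for all $x,y$.

**Assumption 1** (Convex setting). $f$ is convex and $L$-smooth.

**Assumption 2** (Non-convex setting). $f$ is $L$-smooth.

**Assumption 3** (Bounded second moment). At every $x$, a stochastic gradient has mean $\nabla f(x)$, and each of its segments has second moment at most $B'$.

*Remark:* Let $\sigma^2$ be any uniform bound on the variance of one stochastic gradient. Under Assumption 3, $\sigma^2=kB'$ is one choice. A mini-batch $h$ at a point with gradient $g$ satisfies $\mathbb Eh=g$ and $\mathbb E\|h-g\|^2\le\sigma^2/n$.

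Definition 1, applied to (1), reads

$$f(x_t)-f(x_{t+1})\ \ge\ \eta\langle g_t,w_t\rangle-\tfrac{L\eta^2}{2}\|w_t\|^2. \tag{3}$$

The right side is concave in $w_t$. Any lower bound on its expectation that holds for each report therefore holds for their average, and it suffices to treat one device.

### 4.1 Analysis for Unbiased-HSQ

The proofs for this subsection are classical in method and appear in the supplementary material below. Let $\rho^2$ bound $\mathbb E(u_{\max}-u_{\min})^2$ at every $x$, and put

$$V_q=k\left(m\,\sigma_1(\boldsymbol C^\dagger)^2B'+\rho^2/s\right).$$

Dai et al. write the random quantity $(u_{\max}-u_{\min})^2$ in place of $\rho^2$. Any constant that bounds it is an admissible $\rho^2$.

**Lemma 1** (Moments). *Under Assumption 3, an Unbiased-HSQ report at $x$ satisfies $\mathbb Ew=\nabla f(x)$ and $\mathbb E\|w\|^2\le V_q$.*

**Theorem 1** (Convex). *Let Assumptions 1 and 3 hold. Put $R=\|x_0-x^\star\|$, $\beta=R/\sqrt{V_qT}$ and $\eta=1/(L+1/\beta)$. Then Unbiased-HSQ satisfies*

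$$\mathbb E f\Big(\frac1T\sum_{t=1}^Tx_t\Big)-f(x^\star)\le R\sqrt{\frac{V_q}T}+\frac{LR^2}{2T}.$$

**Theorem 2** (Non-convex). *Let Assumptions 2 and 3 hold, and put $\eta=\sqrt{2\Delta/(TLV_q)}$. Then Unbiased-HSQ satisfies*

$$\min_{0\le t<T}\mathbb E\|g_t\|^2\le\sqrt{\frac{2\Delta LV_q}{T}}.$$

### 4.2 Analysis for Greedy-HSQ

**Definition 2** ($\alpha$-Compressor). A rule assigning a unit vector $Q(z)$ to each $z\in\mathbb R^{d'}$ is an $\alpha$-compressor if $\langle Q(z),z\rangle^2\ge(1-\alpha)\|z\|^2$ for all $z$.

**Lemma 2** (Greedy selection). *The greedy rule is an $\alpha$-compressor with $\alpha=1-\sigma_{\min}(\boldsymbol C)^2/m<1$.*

*Proof.* A maximum is at least an average, so $\max_i\langle c_i,z\rangle^2\ge\|\boldsymbol C^Tz\|^2/m\ge\sigma_{\min}(\boldsymbol C)^2\|z\|^2/m$. ∎

**Theorem 3** (Greedy version, non-convex). *Let Assumption 2 hold, and let the stochastic gradients be unbiased with variance at most $\sigma^2$. Run Greedy-HSQ with any $\alpha$-compressor, $0\le\alpha<1$, as the selection rule. For $0<\eta<1/(kL)$ and $\theta=(1-\alpha)(1-kL\eta)$,*

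$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|g_t\|^2\le\frac1\theta\left(\frac{2\Delta}{\eta T}+(1-\theta)\frac{\sigma^2}{n}\right). \tag{4}$$

*In particular, let $\mathcal L=L(1+4/s)d/d'$ and $T>\mathcal L/(1-\alpha)^2$, and take $\eta=1/\sqrt{T\mathcal L}$ and $n\ge\sqrt T$. Then*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|g_t\|^2\le\frac{(\alpha\sqrt{T\mathcal L}+\mathcal L)\,\sigma^2/\sqrt T+2\mathcal L\Delta}{(1-\alpha)\sqrt{T\mathcal L}-\mathcal L}. \tag{5}$$

*Proof.* Condition on the past at iteration $t$, and write $g=g_t$. Since $u_j=\langle c^{(j)},h^{(j)}\rangle$, summing over the segments gives

$$\langle h,v\rangle=\sum_ju_j^2=\|v\|^2\ge(1-\alpha)\|h\|^2. \tag{6}$$

Hence $0\le\|v-(h-g)\|^2=2\langle g,v\rangle-\|v\|^2+\|h-g\|^2$, and

$$
\begin{aligned}
\tfrac2\eta\,\mathbb E\big[f(x_t)-f(x_{t+1})\big]
&\ge\mathbb E\big[2\langle g,v\rangle-kL\eta\|v\|^2\big] &&\text{by (3) and (2)}\\
&\ge\mathbb E\big[(1-kL\eta)\|v\|^2-\|h-g\|^2\big] &&\text{by the square}\\
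&\ge\mathbb E\big[\theta\|h\|^2-\|h-g\|^2\big] &&\text{by (6)}\\
&\ge\theta\|g\|^2-(1-\theta)\sigma^2/n,
\end{aligned}
$$

where the last line uses $\mathbb E\|h\|^2=\|g\|^2+\mathbb E\|h-g\|^2$. Take total expectations, which are finite by induction because $f\ge f(x^\star)$. Averaging over $t$ gives (4).

For the parameters in (5), we have $kL\eta\le\mathcal L\eta=\sqrt{\mathcal L/T}<1-\alpha$. So (4) applies, and $\theta\ge\theta_0:=1-\alpha-\mathcal L\eta>0$. The right side of (4) is non-increasing in $\theta$. Replace $\theta$ by $\theta_0$ and $n$ by $\sqrt T$, then multiply numerator and denominator by $1/\eta=\sqrt{T\mathcal L}$ to obtain (5). ∎

Inequality (5) is Theorem 3 of Dai et al. Their statement leaves $g_t$, $\sigma$ and the expectation implicit, and we have given these their usual meanings. As in their Definition 2, $\alpha$ is the constant of the selection rule. Their additional upper bound on $\alpha$ is not needed, and Assumption 3 is used only to provide a value of $\sigma^2$.

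The general bound (4) does not involve $s$, and holds for any rounding that satisfies (2). It also allows every $\eta<1/(kL)$, whereas (5) requires $\eta<(1-\alpha)/\mathcal L$. For an orthonormal codebook, $1-\alpha=1/d'$, so the range of step sizes is wider by a factor of more than $d'$.

**The Role of the Batch** The samples must be averaged *before* quantization, as in Section 3. To see this, take $d'=m=d\ge2$ and $\boldsymbol C=\boldsymbol I$, so that $w=v$ and $\alpha=1-1/d$. Let $f(y)=-\sum_{i=2}^d\cos y_i$, and let the stochastic gradient be $\nabla f(y)\pm a e_1$, with a fair random sign and $a>1$.

With $n=1$, every device selects $e_1$, so the other coordinates never move. Starting from $(\pi/2,\dots,\pi/2)$, we get $\|g_t\|^2=d-1$ for all $t$, however many devices take part. Thus (5) would be false if $n$ counted devices that each quantize one sample.

The example also shows that the noise term in (4) is sharp. As $\eta\to0$ with $\eta T\to\infty$, that bound tends to $\alpha\sigma^2/(1-\alpha)=(d-1)a^2$, and $a$ can be arbitrarily close to $1$.

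## 5 Conclusions

The convergence of Greedy-HSQ follows from two pointwise facts: selection is an orthogonal projection, and rounding cannot exceed the largest pseudo-norm in magnitude. Both compare the update with $\|v\|^2$, so they combine without any estimate of bias or rounding variance. The resulting bound contains the theorem of Dai et al. as a special case.

## Supplementary Material: Proofs for Unbiased-HSQ

The proof of Lemma 1 uses the same unbiasedness computation and the same $\ell_1$–$\ell_2$ comparison as Dai et al. The proof of Theorem 2 is the usual one (Ghadimi & Lan, 2013). For Theorem 1, Dai et al. invoke Theorem 6.3 of Bubeck (2015), but the elementary distance recursion for SGD is enough.

**Proof of Lemma 1.** For a nonzero segment, $\boldsymbol Cp=h^{(j)}$, so $p\ne0$ and the draw is well defined. Given $h$, the mean of $u_jc^{(j)}$ is $\sum_ip_ic_i=h^{(j)}$. This also holds for a zero segment, so (2) gives $\mathbb Ew=\mathbb Eh=\nabla f(x)$.

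By the Cauchy–Schwarz inequality,

$$u_j^2=\|p\|_1^2\le m\,\sigma_1(\boldsymbol C^\dagger)^2\|h^{(j)}\|^2,$$

and $\mathbb E\|h^{(j)}\|^2\le B'$ by convexity. The error $\tilde u_j-u_j$ has conditional mean zero and magnitude at most $(u_{\max}-u_{\min})/s$. Therefore

$$\mathbb E\tilde u_j^2\le m\,\sigma_1(\boldsymbol C^\dagger)^2B'+\rho^2/s^2\le V_q/k,$$

and summing over $j$ completes the proof. A finite $\rho$ always exists, because $(u_{\max}-u_{\min})^2\le4\sum_ju_j^2$. ∎

Both conclusions of Lemma 1 pass to averages of reports. We may assume $V_q>0$, $R>0$ in Theorem 1 and $\Delta>0$ in Theorem 2, since otherwise the iterates stay at a minimizer. Put $F_t=\mathbb Ef(x_t)-f(x^\star)$. Lemma 1 and (3) give

$$F_{t+1}\le F_t-\eta\,\mathbb E\|g_t\|^2+\tfrac12L\eta^2V_q. \tag{7}$$

**Proof of Theorem 1.** Let $D_t=\mathbb E\|x_t-x^\star\|^2$. Expanding (1), and using Lemma 1 and convexity, gives $D_{t+1}\le D_t-2\eta F_t+\eta^2V_q$. Together with (7), this yields

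$$F_{t+1}\le\frac{D_t-D_{t+1}}{2\eta}+\frac{\eta(1+L\eta)}2V_q.$$

The choice of $\eta$ gives $\eta(1+L\eta)\le\eta/(1-L\eta)=\beta$. Averaging over $0\le t<T$ and using convexity once more,

$$\mathbb Ef\Big(\frac1T\sum_{t=1}^Tx_t\Big)-f(x^\star)\le\frac{R^2(L+1/\beta)}{2T}+\frac{\beta V_q}2=\frac{LR^2}{2T}+R\sqrt{\frac{V_q}T}.\qquad∎$$

**Proof of Theorem 2.** Averaging (7) over $0\le t<T$ gives

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|g_t\|^2\le\frac{\Delta}{\eta T}+\frac{L\eta V_q}{2}=\sqrt{\frac{2\Delta LV_q}{T}},$$

and the minimum is at most the average. ∎
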